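\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb R}
\def\F{\mathbb F}
\def\H{\mathbb H}
\def\IK{\mathbb K}
\def\cI{\mathcal I}
\def\cF{\mathcal F}
\def\tO{\widetilde O}
\def\eop{\hfill$\Box$\par\medskip}
\def\pf#1{\par\medskip\noindent{\bf #1}}

\begin{document}
\title{Consistent critical values for the isotonic projection test\\ of a monotone hazard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Groeneboom and Jongbloed test whether a hazard increases on $[0,a]$ by bootstrapping from a penalized and smoothed isotonic estimate. They obtained the limit of the centered bootstrap statistic for strictly increasing hazards, and conjectured that the method, perhaps slightly modified, also works for constant hazards. We show that the original method is asymptotically anti-conservative at a constant hazard, at every level. With their bandwidth, it becomes consistent in both situations precisely when the order of the penalty lies strictly between $n^{-1/2}$ and $n^{-4/9}$. We also find the exact range of bandwidths. Next we give a subsampling method that is consistent if the hazard has a flat part, or a positive derivative which is H\"older continuous of some order above $1/4$. No method achieves this at order $1/4$.
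\end{abstract}

\noindent{\small{\it AMS subject classifications.} Primary 62G10, secondary 62G09, 62N05.\\
{\it Key words.} Failure rate, convex minorant, bootstrap, subsampling, smoothness threshold.}

\section{Introduction}
Whether a component wears out during its period of service, or whether the risk for a patient grows during follow-up, is a question about the monotonicity of a hazard rate on a given interval. The corresponding null hypothesis is large. It contains the exponential distribution, which shows no aging, as well as distributions with a steeply rising hazard. A test statistic may behave very differently in these two cases, and this makes critical values hard to find.

Early work, such as {\sc Proschan and Pyke} (1967), took exponentiality as the null hypothesis. Monotonicity itself was tested by {\sc Gijbels and Heckman} (2004) and {\sc Durot} (2008). Their critical values come from the exponential distribution, at the price of conservative behavior elsewhere. {\sc Hall and Van Keilegom} (2005) resample from a kernel estimate whose bandwidth is increased until its hazard is monotone.

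{\sc Groeneboom and Jongbloed} (2012), from now on GJ, use an integrated distance $T_n$ between the empirical distribution function and an isotonic estimate. For a strictly increasing hazard, $T_n$ has mean of order $n^{-2/3}$ and normal fluctuations of order $n^{-5/6}$. This is shown in {\sc Groeneboom and Jongbloed} (2013), where the mean is also expanded up to $o(n^{-5/6})$ for hazards with a bounded second derivative. Related limit theorems are in {\sc Kulikov and Lopuha\"a} (2008) and {\sc Lopuha\"a and Musta} (2018). The main theorem of GJ (Theorem 2.3 in the arXiv version) says that the bootstrap statistic, centered at its own conditional mean, has the same normal limit. Two questions remain. First, the test compares uncentered statistics, so the two means must agree up to $o(n^{-5/6})$. Second, $T_n$ has order $n^{-1/2}$ at a constant hazard, and GJ leave as a conjecture that their method, or a slight modification, works there too.

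Later results on calibrating statistics of this kind treat one regime at a time. {\sc Durot, Groeneboom and Lopuha\"a} (2013) justify a smooth bootstrap for comparing strictly monotone functions. Their limit theory needs a derivative that is H\"older of order above $3/4$, and their resampling estimators are analyzed under two continuous derivatives. The concavity tests of {\sc Beare and Shi} (2019), {\sc Fang} (2019) and {\sc Benjrada, Durot and Lando} (2026) work on the scale $n^{-1/2}$, on which the statistic degenerates under strict concavity. Fang controls the level in that case by a preliminary selection step, but the rejection probability then tends to zero.

In this paper we estimate the uncentered distribution of $T_n$ in both regimes at once. Section 2 gives necessary and sufficient conditions on the bandwidth and the penalty in the bootstrap of GJ, and settles their conjecture. Section 3 contains a subsampling method that needs less smoothness, and shows that its H\"older condition cannot be weakened by any method. The proofs are in the appendix.

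\section{Setting and bootstrap procedure}
For a hazard $h$ we write $H$, $F=1-e^{-H}$ and $f=he^{-H}$ for the cumulative hazard, distribution function and density. Let $X_1,\dots,X_n$ be a sample with hazard $h_0$, where $F_0(a)<1$, and with empirical distribution function $\F_n$. Put $\H_n=-\log(1-\F_n)$. Let $\hat H_n$ be the greatest convex minorant (GCM) of $\H_n$ on $[0,a]$, with slope $\hat h_n$, and let $\hat F_n=1-e^{-\hat H_n}$. The statistic of GJ is
$$
T_n=\int_{[0,a]}\bigl\{\F_n(x-)-\hat F_n(x)\bigr\}\,d\F_n(x)\in[0,1].
$$
We set $T_n=0$ if no observation exceeds $a$.

A {\it calibration} is a sequence of distribution functions $G_n$ computed from the sample. It is {\it consistent at $h$} if
$$
\sup_t\bigl|G_n(t)-P_h(T_n\le t)\bigr|\to0\quad\mbox{in $P_h$-probability}.
$$
For a fixed level $\alpha\in(0,1)$, its critical value is $c_n=G_n^{-1}(1-\alpha)$ and its rejection probability is $\pi_n(h)=P_h(T_n>c_n)$. Consistency at $h$ always implies $\limsup\pi_n(h)\le\alpha$. We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

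Two parts of the null hypothesis will be considered. For $0<\beta\le1$, let $\cI_\beta$ consist of the hazards which on $[0,a]$ are positive and have a positive derivative that is H\"older continuous of order $\beta$. Let $\cF$ consist of the hazards which on $[0,a]$ are nondecreasing, bounded away from $0$ and $\infty$, and constant on at least one nondegenerate interval. Members of $\cF$ need not be continuous.

Let $\zeta$ be the difference between $x\mapsto W(x)+x^2$ and its GCM on $\R$, where $W$ is two-sided Brownian motion. Put $\kappa=E\zeta(0)$, $\sigma_\zeta^2=\int_\R{\rm cov}(\zeta(0),\zeta(u))\,du$ and
$$
\nu_h=\kappa\Bigl(\frac{2hf}{h'}\Bigr)^{1/3}f,\qquad \mu(h)=\int_0^a\nu_h(x)\,dx,\qquad
\sigma^2(h)=\sigma_\zeta^2\int_0^a\Bigl(\frac{2hf}{h'}\Bigr)^{4/3}dF .
$$
We need the limit theorems of Groeneboom and Jongbloed in the following extended form.

\begin{lemma}\label{lem:limits}
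{\rm(i)} If $h\in\cI_\beta$ with $\beta>1/4$, then $\sigma(h)>0$ and, under $P_h$,
$$
S_n(h):=n^{5/6}\bigl\{T_n-n^{-2/3}\mu(h)\bigr\}\stackrel{\cal D}\longrightarrow N(0,\sigma^2(h)).
$$
{\rm(ii)} If $h\in\cF$, then $n^{1/2}T_n$ converges in law to a continuous distribution on $(0,\infty)$.
\end{lemma}

At these hazards a consistent calibration therefore has $\pi_n(h)\to\alpha$.

The bootstrap depends on a penalty $p_n$ and a bandwidth $b_n$. Let $\hat H_n^{[p]}$ be the GCM on $[0,a]$ of $\H_n+p_n1_{(0,a)}$. Its slope $\hat h_n^{[p]}$ is continued to $\R$ by its values at the endpoints, so that smoothing preserves monotonicity and uniform consistency. With the triweight kernel $K(u)=\frac{35}{32}(1-u^2)^3_+$, let $K_b=b^{-1}K(\cdot/b)$, $\IK(u)=\int_{-\infty}^uK$ and
$$
\tilde h_n=K_{b_n}*\hat h_n^{[p]}.
$$
The bootstrap calibration is the conditional distribution function of $T_n^*$, the statistic computed from a sample of size $n$ with hazard $\tilde h_n$. Throughout we assume
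\begin{equation}\label{tuning}
n^{-3/10}\le b_n\to0,\qquad n^{-2/3}\le p_n\to0 .
\end{equation}
GJ take $p_n=2n^{-2/3}$. They allow any vanishing $b_n\gtrsim n^{-1/4}$ in their theorem and use $b_n=n^{-1/4}$ in practice.

Smoothing raises the bootstrap mean in two ways: through the noise in $\tilde h_n'$, and through its bias near the endpoints. The combined effect is measured by
$$
d_n=n^{1/6}\Bigl\{\frac{\lambda_1}{nb_n^3}+\lambda_2b_n\Bigr\},
$$
with the positive constants
$$
\lambda_1=\frac29\int (K')^2\int_0^a\frac{\nu_{h_0}h_0e^{H_0}}{(h_0')^2}\,dx,\qquad
\lambda_2=\{\nu_{h_0}(0)+\nu_{h_0}(a)\}\int_0^1\{\IK(u)^{-1/3}-1\}\,du .
$$

\begin{theorem}\label{th:strict}
Let $h_0\in\cI_\beta$ with $\beta>1/4$, and suppose that $b_n^{2\beta}=o(n^{-1/6}+b_n)$, which is automatic if $\beta>1/2$.
\begin{enumerate}
\item[\rm(i)] If $n^{4/9}p_n\to0$, the bootstrap test satisfies
$$
\pi_n(h_0)=1-\Phi\bigl(z_\alpha+d_n/\sigma(h_0)\bigr)+o(1),
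$$
and the bootstrap is consistent at $h_0$ if and only if $n^{5/18}b_n\to\infty$ and $n^{1/6}b_n\to0$.
\item[\rm(ii)] If $n^{2/9}b_n\to0$ and $n^{4/9}p_n\not\to0$, the bootstrap is not consistent at $h_0$.
\end{enumerate}
\end{theorem}

For example, $b_n=n^{-1/7}$ is allowed in the theorem of GJ, but gives a rejection probability tending to zero. Their centered limit theorem is a by-product of the proof, see Remark \ref{rem:centered}. At a constant hazard only the penalty matters.

\begin{theorem}\label{th:const}
Let $h_0$ be a positive constant on $[0,a]$. The bootstrap is consistent at $h_0$ if and only if $n^{1/2}p_n\to\infty$. If $n^{1/2}p_n$ is bounded, in particular if $p_n=2n^{-2/3}$, then
$$
\liminf_{n\to\infty}\pi_n(h_0)>\alpha\qquad\mbox{for every }\alpha\in(0,1).
$$
\end{theorem}

So the conjecture is false for the original procedure. The two theorems together show which change of penalty makes it true.

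\begin{corollary}
Let $b_n=n^{-1/4}$ and $\beta>1/3$. The bootstrap is consistent both on $\cI_\beta$ and at the positive constant hazards if and only if
$$
n^{1/2}p_n\to\infty\qquad\mbox{and}\qquad n^{4/9}p_n\to0 .
$$
\end{corollary}

\begin{remark}{\rm
For exponential samples of size $50$, Table 5 of GJ reports a rejection frequency of $0.213$ at nominal level $0.1$, and the authors suggest that heavier penalties might help. By Theorem \ref{th:const} an excess persists in the limit, and a larger constant in front of $n^{-2/3}$ does not remove it. The choice $p_n=n^{-1/2}\log n$ does. The failure is of the same kind as that of the bootstrap on the boundary of a parameter space, see {\sc Andrews} (2000).}
\end{remark}

\section{A subsampling procedure}
The bootstrap estimates $\mu(h_0)$ through an estimate of $h_0'$. This can be avoided, because the average of the statistic over subsamples is unbiased for the mean at the smaller sample size. Let $m=\lfloor n/\log n\rfloor$ and let $I$ be a uniformly chosen subset of $\{1,\dots,n\}$ of size $m$. Let $T_I$ be the statistic computed from $(X_i)_{i\in I}$, and $\bar T$ its average over all such subsets. Define
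\begin{equation}\label{dagger}
T_n^\dagger=\begin{cases}(m/n)^{1/2}\,T_I,&\bar T>m^{-7/12},\\[2pt]
(m/n)^{2/3}\,\bar T+(m/n)^{5/6}\,(T_I-\bar T),&\bar T\le m^{-7/12}.\end{cases}
\end{equation}
Subsampling in this generality is due to {\sc Politis and Romano} (1994). Data-dependent rates were used by {\sc Bertail, Politis and Romano} (1999), and choosing the regime from the size of the statistic resembles the selection step of {\sc Fang} (2019). The important feature of (\ref{dagger}) is that center and spread are rescaled at different rates.

\begin{theorem}\label{th:sub}
The conditional distribution function of $T_n^\dagger$, given the sample, is a consistent calibration at every $h\in\cF\cup\bigcup_{\beta>1/4}\cI_\beta$. In particular, $\pi_n(h)\to\alpha$ at all these hazards.
\end{theorem}

The procedure does not use $\beta$ or the location of the flat parts. It also has power tending to one if $H_0$ is not convex on $[0,a]$: then $T_n$ has a positive limit, by the Glivenko--Cantelli theorem, whereas $c_n\le(m/n)^{1/2}$. The next theorem shows that the exponent $1/4$ cannot be improved, and that smoothness alone does not suffice when $h'$ has a zero.

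\begin{theorem}\label{th:lower}
Consider an arbitrary calibration and fix $\alpha\in(0,1)$.
\begin{enumerate}
\item[\rm(i)] Suppose it is consistent at all infinitely differentiable members of $\cI_1$. Then for each $\eta>0$ there is an $h\in\cI_{1/4}$ with $\limsup\pi_n(h)\ge1-\eta$. There is also an $h\in\bigcap_{\beta<1/4}\cI_\beta$ with $\limsup\pi_n(h)=1$.
\item[\rm(ii)] Suppose it is consistent at all infinitely differentiable members of $\cF$. Then there is a positive, infinitely differentiable $h$ with $h'>0$ on $(0,a]$ at which it is inconsistent and $\liminf\pi_n(h)=0$.
\end{enumerate}
\end{theorem}

\begin{corollary}
A calibration of $T_n$ that is consistent at every member of $\cI_\beta$ exists if and only if $\beta>1/4$.
\end{corollary}

\begin{remark}{\rm
The hazards in Theorem \ref{th:lower}(i) satisfy all conditions of the main theorem of GJ. By Theorem \ref{th:strict}, part (i) applies to their test with $b_n=n^{-1/4}$. Under their conditions that test can thus reject a true hypothesis with probability tending to one along a subsequence.

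Our results are asymptotic and concern a fixed hazard, and we report no simulations. Consistent calibration when $h'$ has isolated zeros of finite order is not treated here.}
\end{remark}

\section{Appendix}
Put $\delta=n^{-1/3}$, $L=\log n$ and $r=L\delta$. The letters $c,C$ denote positive constants that may change, $\|\cdot\|$ is the supremum norm, and $\tO(x)$ is a quantity bounded in absolute value by $CL^Cx$. A statement holds {\it with high probability} (w.h.p.) if it fails with probability $O(n^{-10})$.

For a function $y$ on an interval $I$, let $y_{u,v}$ be its chord over $[u,v]$, with $y_{x,x}(x)=y(x)$. The difference between $y$ and its GCM on $I$ is
\begin{equation}\label{D}
D_I[y](x)=\sup\{y(x)-y_{u,v}(x):\ u\le x\le v,\ u,v\in I\},
\end{equation}
and we write $D=D_{[0,a]}$. The map $y\mapsto D_I[y]$ is nonnegative, sublinear, zero at convex functions and $2$-Lipschitz for the supremum norm. It increases with $I$. In particular $D_I[A+y]\le D_I[y]$ for convex $A$, with equality for affine $A$. Zeros of $D_I[y]$ are called contact points. If $y$ is continuous, its GCM is affine on intervals without contact points. If $u\le x\le v$ are contact points, then $D_I[y](x)=D_{I'}[y](x)$ whenever $[u,v]\subset I'\subset I$.

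With $\nabla_tg=g(\cdot+t)-g$, summation by parts gives, for $0<t<j_2-j_1$,
\begin{equation}\label{parts}
\Bigl|\int_{j_1}^{j_2}\psi(x)\{g(x+t)+g(x-t)-2g(x)\}\,dx\Bigr|\le\int_{j_1}^{j_2-t}|\nabla_t\psi\,\nabla_tg|\,dx+2t\|\psi\|\,\|\nabla_tg\| .
\end{equation}

The first three lemmas follow the embedding and localization approach of {\sc Groeneboom and Jongbloed} (2013). We need bounds that are uniform in the hazard, so the constants in Lemmas \ref{lem:embed} and \ref{lem:expand} depend only on $a$ and $\Gamma$.

\begin{lemma}\label{lem:embed}
Let $h$ be nondecreasing with $\Gamma^{-1}\le h\le\Gamma$ on $[0,a]$, and put $w=he^{-2H}$. A sample with hazard $h$ and a Brownian motion $W$ can be constructed such that, with $V=W(e^H-1)$ and $Y=H+n^{-1/2}V$, w.h.p.\ $\|\H_n-Y\|=\tO(n^{-1})$ on $[0,a]$ and
$$
T_n=\int_0^aw\,D[Y]\,dx+\tO\bigl(n^{-1/4}\|D[Y]\|+n^{-1}\bigr).
$$
\end{lemma}

\pf{Proof.} By {\sc Koml\'os, Major and Tusn\'ady} (1975) there is a Brownian bridge $B^\circ$ with
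$$
P\{\|n(\F_n-F)-n^{1/2}B^\circ(F)\|>C\log n+t\}\le Ce^{-ct},\qquad t>0.
$$
We have $B^\circ(F)/(1-F)=W(e^H-1)$ for a Brownian motion $W$. Expanding the logarithm gives the first claim. It follows that w.h.p.\ $\|\hat H_n-H\|\le\|\H_n-H\|=\tO(n^{-1/2})$, and that
$$
\Delta:=\F_n-\hat F_n=e^{-\hat H_n}-e^{-\H_n}=e^{-H}D[Y]+\tO(n^{-1}).
$$
Almost surely $\hat F_n$ is continuous and $\Delta(0)=\Delta(a)=0$. Hence $2\int\Delta(x-)\,d\Delta(x)+\F_n(a)/n=0$, so $T_n=\int\Delta\,d\hat F_n+O(n^{-1})$.

It remains to show that $\hat F_n-F$ has total variation $\tO(n^{-1/4})$ on $[0,a]$. For this it suffices that $\int|\hat h_n-h|=\tO(t)$, where $t=n^{-1/4}$. On $[t,a-t]$, convexity gives
$$
h(x-t)-\tO(t)\le\hat h_n(x)\le h(x+t)+\tO(t),
$$
and $\int_t^{a-t}\{h(x+t)-h(x-t)\}\,dx\le2\Gamma t$. On the two remaining intervals $\hat h_n\ge0$, and its integral is $\tO(t)$ by the bound on $\hat H_n-H$.\eop

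We can write $V(x)=\int_0^xs\,dB$, with $s=(he^H)^{1/2}$ and $B$ a two-sided Brownian motion. W.h.p.\ the increments of $B$ and $V$ over all $[x,y]\subset[0,a]$ are $\tO((y-x+n^{-1})^{1/2})$.

For a bounded function $q$ on $[-t,t]$, let $Q''=q$ and $Q(0)=Q'(0)=0$, and define
$$
Z_t(q,B)=D_{[-t,t]}[Q+B](0),\qquad M(q)=EZ_L(q,B).
$$
These are convex in $q$, and
\begin{equation}\label{lip}
|Z_t(q_1,B)-Z_t(q_2,B)|\le2t\int_{-t}^t|q_1-q_2| .
\end{equation}

\begin{lemma}\label{lem:local}
{\rm(i)} Let $A$ be convex on an interval containing $[x-t,x+t]$, with $A''\ge c_0>0$ on $[x-t,x+t]$. Let $v'$ lie between two positive constants and let $k>0$. The probability that $A+k^{-1/2}W\circ v$ has no contact point in $[x-t,x+t]$ is at most $4\exp(-ckt^3)$.

\noindent{\rm(ii)} Uniformly over functions $q$ with values in a fixed compact subset of $(0,\infty)$, and over $1\le t\le t'\le\infty$,
$$
EZ_t(q,B)^4\le C,\qquad E\{Z_{t'}(q,B)-Z_t(q,B)\}^4\le Ce^{-ct^3}.
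$$
\end{lemma}

\pf{Proof.} A minimizer of $u\mapsto A(u)+k^{-1/2}W(v(u))-A'(x)u$ is a contact point. Convexity gives $A(u)-A(x)-A'(x)(u-x)\ge c_0t|u-x|/2$ for $|u-x|\ge t$. So there is a minimizer in $[x-t,x+t]$, unless $|W(v(u))-W(v(x))|\ge k^{1/2}c_0t|u-x|/2$ for some such $u$. By time inversion, $P\{\sup_{u\ge u_0}|W(u)|/u\ge z\}\le2\exp(-z^2u_0/2)$. This proves (i).

For $t'\le t+1$, apply (i) to the intervals $[-t,0]$ and $[0,t]$. This gives $P(Z_{t'}\ne Z_t)\le8e^{-ct^3}$. Also $0\le Z_t\le Z_{t'}\le\sup_{[-t',t']}|B|$. The Cauchy--Schwarz inequality gives the second bound of (ii) for such $t'$. Summing $L_4$-norms over unit steps gives both bounds in general.\eop

Let ${\cal H}(\Gamma,\ell)$ be the class of absolutely continuous hazards with $\Gamma^{-1}\le h\le\Gamma$ and $0\le h'\le\Gamma$ on $[0,a]$, and $h'\ge\Gamma^{-1}$ on $[\ell,a-\ell]$. For $r\le\ell=\ell_n\to0$ and $x\in J=[2\ell,a-2\ell]$, put
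$$
q_x(u)=h'(x+\delta u)/s(x),\qquad B_x(u)=\delta^{-1/2}\{B(x+\delta u)-B(x)\},
$$
$$
M_n(h)=\int_Jws\,M(q_x)\,dx,\qquad \xi_n=\int_Jws\,\{Z_L(q_x,B_x)-M(q_x)\}\,dx,\qquad R_n=\int_{[0,a]\setminus J}w\,D[Y]\,dx .
$$

\begin{lemma}\label{lem:expand}
Let $h\in{\cal H}(\Gamma,\ell)$, where $h$ may depend on $n$.
\begin{enumerate}
\item[\rm(a)] W.h.p.\ $T_n=n^{-2/3}\{M_n(h)+\xi_n\}+R_n+\tO(n^{-3/4}\ell^{1/2})$. Moreover, w.h.p.\ $0\le R_n\le n^{-1/2}\ell^{3/2}U_n$, for nonnegative variables $U_n$ with $EU_n^2\le C$.
\item[\rm(b)] With $\omega(h)^2=\sup_{0\le t\le r}\int_0^{a-t}(\nabla_th')^2$, we have $M_n(h)=\int_J\nu_h+\tO(\omega(h)^2+\delta)$.
\item[\rm(c)] $E\xi_n^2\le Cn^{-1/3}$. If $h\to h_0$ uniformly and $h'\to h_0'$ in $L_1[0,a]$, for some $h_0\in{\cal H}(\Gamma,0)$, then $n^{1/6}\xi_n\to N(0,\sigma^2(h_0))$ in law.
\end{enumerate}
\end{lemma}

\pf{Proof.} (a) Apply Lemma \ref{lem:local}(i) to the cells of a grid of mesh $r/2$. W.h.p.\ every subinterval of $[\ell,a-\ell]$ of length $r$ then contains a contact point of $Y$. On this event $D[Y]$ equals $D_{[0,3\ell]}[Y]\le n^{-1/2}D_{[0,3\ell]}[V]$ on $[0,2\ell]$, and similarly near $a$. This gives the bound on $R_n$. For $x\in J$ we have $D[Y](x)=D_{[x-r,x+r]}[Y](x)$. In particular, w.h.p.\ $\|D[Y]\|=\tO((\ell/n)^{1/2})$.

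Since $s$ is Lipschitz, w.h.p.\ for all $|y-x|\le r$,
$$
V(y)-V(x)-s(x)\{B(y)-B(x)\}=\int_x^ys'(u)\{B(y)-B(u)\}\,du=\tO(n^{-1/2}).
$$
Rescaling gives $D[Y](x)=n^{-2/3}s(x)Z_L(q_x,B_x)+\tO(n^{-1})$ on $J$. Now use Lemma \ref{lem:embed}.

(b) Let a constant $\gamma$ and a function $\gamma+\varrho$ take values in a fixed compact subset of $(0,\infty)$. Put $\Theta(u)=\int_0^u\varrho$ and $N=\int_{-L}^L\Theta\,dB$. The Cameron--Martin formula gives
$$
\frac{d}{dt}M(\gamma+t\varrho)=E\{Z_L(\gamma+t\varrho,B)N\},\qquad
\frac{d^2}{dt^2}M(\gamma+t\varrho)=E\{Z_L(\gamma+t\varrho,B)(N^2-EN^2)\}.
$$
By Lemma \ref{lem:local}(ii), for $0\le t\le1$ the second derivative is bounded by $CEN^2\le CL^2\int\varrho^2$. The variable $Z_L(\gamma,B)$ is unchanged when $B$ is replaced by $B(-\,\cdot)$. Therefore
\begin{equation}\label{taylor}
M(\gamma+\varrho)=M(\gamma)+\int_0^Lk(\gamma,u)\{\varrho(u)+\varrho(-u)\}\,du+O\Bigl(L^2\int_{-L}^L\varrho^2\Bigr),
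\end{equation}
where $k(\gamma,u)=E[Z_L(\gamma,B)\{B(L)-B(u)\}]$. Both $k$ and, by (\ref{lip}), its Lipschitz constant in $\gamma$ are $\tO(1)$. By Brownian scaling,
\begin{equation}\label{scaling}
\bigl(Z_\infty(\gamma,B_{x+\delta u})\bigr)_{u\in\R}\stackrel{\cal D}=\bigl((2/\gamma)^{1/3}\zeta((\gamma/2)^{2/3}u)\bigr)_{u\in\R}.
\end{equation}
So $M(\gamma)=\kappa(2/\gamma)^{1/3}+O(n^{-1})$.

Take $\gamma=\gamma(x)=h'(x)/s(x)$ and $\varrho=q_x-\gamma(x)$ in (\ref{taylor}), multiply by $w(x)s(x)$ and integrate over $J$. The first term gives $\int_J\nu_h+O(n^{-1})$ and the last gives $\tO(\omega(h)^2)$. The middle term gives
$$
\int_0^L\int_J\psi_u(x)\{h'(x+\delta u)+h'(x-\delta u)-2h'(x)\}\,dx\,du,\qquad\psi_u(x)=w(x)k(\gamma(x),u).
$$
Here $\nabla_t\psi_u=\tO(|\nabla_th'|+t)$. By (\ref{parts}), this term is $\tO(\omega(h)^2+\delta)$.

(c) We have
$$
n^{1/3}E\xi_n^2=\iint_{x,\,x+\delta u\in J}(ws)(x)(ws)(x+\delta u)\,{\rm cov}\bigl\{Z_L(q_x,B_x),Z_L(q_{x+\delta u},B_{x+\delta u})\bigr\}\,dx\,du .
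$$
For $|u|\ge2$, replacing $L$ by $\min(L,|u|/2)$ makes the two variables independent. By Lemma \ref{lem:local}(ii) the covariance is thus $O(e^{-c|u|^3})$, which proves the variance bound.

Under the additional assumptions let $\gamma_0=h_0'/s_0$. For fixed $u$ and $t$, continuity of translation in $L_1$ gives
$$
\int\int_{-t}^t|q_{x+\delta u}(v)-\gamma_0(x)|\,dv\,dx\to0 .
$$
In the integral over $x$, replace $Z_L$ by $Z_t$, use (\ref{lip}), and let first $n$ and then $t$ tend to infinity. By (\ref{scaling}) that integral converges to
$$
\int_0^aw_0^2s_0^2(2/\gamma_0)^{2/3}\,{\rm cov}\{\zeta(0),\zeta((\gamma_0/2)^{2/3}u)\}\,dx .
$$
Dominated convergence in $u$ yields $n^{1/3}E\xi_n^2\to\sigma_\zeta^2\int w_0^2s_0^2(2/\gamma_0)^{4/3}=\sigma^2(h_0)$.

If this limit is zero we are done. Otherwise, cut $J$ into intervals of length $2r$, the last one possibly shorter. Then $n^{1/6}\xi_n$ is a sum of $O(1/r)$ centered $1$-dependent variables, whose third absolute moments add up to $O(n^{1/2}r^2)=o(1)$. For a $1$-dependent sum of variance one, the Kolmogorov distance to $\Phi$ is at most a constant times the sum of these moments ({\sc Chen and Shao}, 2004, Theorem 2.6). This proves (c).\eop

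The next lemma uses random signs as in {\sc Ingster} (1987) and {\sc Bickel and Ritov} (1988). It shows that perturbations which cannot be detected reliably move $T_n$ by many standard deviations.

\begin{lemma}\label{lem:perturb}
Let $h$ be infinitely differentiable, with $2/\Gamma\le h,h'\le\Gamma/2$ on $[0,a]$. There are $c_1,C_1>0$, depending only on $a$ and $\Gamma$, with the following property. For each $\Lambda>0$ and all large $n$ there is a finite family of infinitely differentiable hazards $h_\tau$, with $F_\tau=F$ outside $(0,a)$, such that
\begin{equation}\label{small}
\|h_\tau-h\|+\|h_\tau'-h'\|\le C_1\Lambda\delta^{1/4},\qquad\|h_\tau''-h''\|\le C_1\Lambda\delta^{-3/4}.
\end{equation}
The average $\bar P_n$ of the laws of the sample under the $h_\tau$ is contiguous to its law under $h$, and
$$
\limsup_{n\to\infty}\bar P_n\{S_n(h)\le c_1\Lambda^2\}\le C_1\Lambda^{-4}.
$$
\end{lemma}

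\pf{Proof.} Fix a smooth $\phi$ with support in $(0,1)$ and $\phi=1$ on $[1/3,2/3]$. Let $\varepsilon=\Lambda\delta^{1/4}$. For signs $\tau_j=\pm1$, $0\le j<\lfloor a/\delta\rfloor$, put
$$
F_\tau(x)=F(x)+\varepsilon\delta^2\sum_j\tau_j\phi(x/\delta-j).
$$
For large $n$ this is a distribution function. Differentiation gives $h_\tau=h+O(\delta)$ and
$$
h_\tau'=h'+\varepsilon e^H\sum_j\tau_j\phi''(\cdot/\delta-j)+O(\delta),\qquad
h_\tau''=h''+\varepsilon\delta^{-1}e^H\sum_j\tau_j\phi'''(\cdot/\delta-j)+O(1).
$$
So for large $n$, (\ref{small}) holds and $h_\tau\in{\cal H}(\Gamma,0)$.

Let $\tau,\tau'$ be independent and uniformly distributed, and put $a_j=\varepsilon^2\delta^2\int\phi'(x/\delta-j)^2f(x)^{-1}dx=O(\varepsilon^2/n)$. The likelihood ratio of $\bar P_n$ has second moment
$$
E\Bigl(1+\sum_j\tau_j\tau_j'a_j\Bigr)^n\le\prod_j\cosh(na_j)\le\exp(C\varepsilon^4/\delta)=\exp(C\Lambda^4).
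$$
This proves contiguity.

Take $\ell=r$, and let $w,s,q_x$ refer to $h$. By (\ref{lip}), $M_n(h_\tau)=\bar M(\tau)+\tO(\delta)$, where
$$
\bar M(\tau)=\int_Jws\,M\Bigl(q_x+\varepsilon\frac{e^{H(x)}}{s(x)}\sum_j\tau_j\phi''(x/\delta-j+\cdot)\Bigr)dx .
$$
Suppose that $x/\delta-j\in[1/3,2/3]$, and put $\phi_x=\phi(x/\delta-j+\cdot)-1$. Then $\phi_x(0)=\phi_x'(0)=0$ and $\phi_x(\pm1)=-1$. We claim that
\begin{equation}\label{convex}
\frac{d^2}{dt^2}M(q_x+t\phi_x'')\ge c,\qquad|t|\le1 .
\end{equation}
Write $B=B^\perp+N\phi_x$, where $N=\int\phi_x'\,dB/\int(\phi')^2$ is normal with a fixed variance and independent of $B^\perp$. Then $M(q_x+t\phi_x'')=Eg(t+N)$, with $g(t)=ED_{[-L,L]}[Q_x+B^\perp+t\phi_x](0)$. The function $g$ is convex and nonnegative. Jensen's inequality gives $g(0)\le M(q_x)\le C$, and the chord over $[-1,1]$ in (\ref{D}) gives $g(t)\ge t-C$. For $t_0=6C$, the measure $g''$ therefore satisfies
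$$
t_0\,g''([-t_0,t_0])\ge g(t_0)+g(-t_0)-2g(0)\ge t_0/2 .
$$
The density of $N$ is bounded below on $[-t_0-1,t_0+1]$, and (\ref{convex}) follows.

For these $x$, average over all signs except $\tau_j$ by Jensen's inequality, and then use (\ref{convex}). For the other $x$, apply Jensen's inequality to all signs. The first set of points has measure tending to $a/3$, so
$$
E\bar M(\tau)\ge M_n(h)+2c_1\varepsilon^2=\mu(h)+n^{-1/6}\{2c_1\Lambda^2+o(1)\},
$$
by Lemma \ref{lem:expand}(b). Changing one sign changes the integrand of $\bar M$ by $\tO(\varepsilon)$, on a set of length $\tO(\delta)$. The Efron--Stein inequality gives ${\rm var}\,\bar M(\tau)=\tO(\delta\varepsilon^2)=o(n^{-1/3})$. Now apply Lemma \ref{lem:expand}(a) to each $h_\tau$. Under $\bar P_n$ we get
$$
S_n(h)\ge2c_1\Lambda^2+n^{1/6}\xi_n+o_p(1).
$$
Lemma \ref{lem:expand}(c) and Chebyshev's inequality finish the proof.\eop

\pf{Proof of Lemma \ref{lem:limits}.} (i) Use Lemma \ref{lem:expand} with $\ell=r$. Here $\omega(h)^2=\tO(n^{-2\beta/3})$, and $2\beta/3>1/6$. The exceptional events are negligible in mean square, since $T_n\le1$ and $E\xi_n^4\le C$. So, for some $\epsilon>0$,
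\begin{equation}\label{L2}
E\bigl\{n^{2/3}T_n-\mu(h)-\xi_n\bigr\}^2=O(n^{-1/3-2\epsilon}).
\end{equation}
The convergence now follows from Lemma \ref{lem:expand}(c). If $\sigma_\zeta$ were zero, then for $h(x)=1+x$ we would have $S_n(h)\to0$ in probability under $P_h$, and so under $\bar P_n$. This contradicts Lemma \ref{lem:perturb} for large $\Lambda$.

(ii) By Lemma \ref{lem:embed}, $n^{1/2}T_n=\int wD[n^{1/2}H+V]+o_p(1)$. For continuous $z$,
$$
D[tH+z](x)=\max_{u\le x\le v}\bigl[z(x)-z_{u,v}(x)-t\{H_{u,v}(x)-H(x)\}\bigr].
$$
The expression in braces is nonnegative, and vanishes only if $x\in\{u,v\}$ or $H$ is affine on $[u,v]$. By compactness and dominated convergence, as $t\to\infty$,
\begin{equation}\label{Psi}
\int_0^aw\,D[tH+z]\,dx\ \downarrow\ \Psi(z):=\sum_I\int_Iw\,D_I[z]\,dx ,
\end{equation}
where $I$ runs over the maximal nondegenerate intervals on which $H$ is affine. This is the directional derivative of {\sc Beare and Moon} (2015).

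The functional $\Psi$ is sublinear and continuous. Almost surely $\Psi(V)>0$, since $V$ is convex on no interval. The support of the law of $V$ is $C_0=\{z\in C[0,a]:z(0)=0\}$, so $P\{\Psi(V)\le t\}>0$ for $t>0$. Gaussian measures are log-concave ({\sc Borell}, 1974). Thus $t\mapsto\log P\{\Psi(V)\le t\}$ is finite and concave on $(0,\infty)$, and hence continuous.\eop

\pf{Proof of Theorem \ref{th:strict}.} Write $b=b_n$, $p=p_n$, $v_n=(nb^3)^{-1}=(\delta/b)^3$ and $\eta_n=n^{-1/6}+b+v_n$. By (\ref{tuning}), $\delta/b\le n^{-1/30}$. Also $n^{1/6}\eta_n$ has the same order as $1+d_n$.

\smallskip\noindent{\it Step 1: the penalized estimator.} All bounds in this step hold w.h.p. Let
$$
\theta_1=\inf_{0<x<a}\frac{\H_n(x)+p}x,\qquad\theta_2=\sup_{0<x<a}\frac{\H_n(a)-\H_n(x)-p}{a-x}.
$$
By Lemma \ref{lem:embed}, the increment of $\H_n-H_0$ over any interval of length $t$ is $\tO((t/n)^{1/2}+n^{-1})$. Since $p\ge n^{-2/3}$, this is at most $p/2+\tO(\delta)t$ in absolute value. Convexity of $H_0$ alone now gives
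\begin{equation}\label{theta0}
\theta_1\ge h_0(0)-\tO(\delta),\qquad\theta_2\le h_0(a)+\tO(\delta).
\end{equation}
Using $cx^2\le H_0(x)-h_0(0)x\le Cx^2$, we get more precisely
\begin{equation}\label{theta}
c\sqrt p-\tO(\delta)\le\theta_1-h_0(0)\le C\sqrt p+\tO(\delta),
\end{equation}
and the same bounds hold for $h_0(a)-\theta_2$. In particular $\theta_1<\H_n(a)/a<\theta_2$.

The function $\H_n(x-)+p1_{(0,a)}(x)-\theta x$ is minimized at $0$ if $\theta<\theta_1$, and at $a$ if $\theta>\theta_2$. For $\theta_1<\theta<\theta_2$ its minimizers are interior, so they are those of $\H_n(x-)-\theta x$. Hence $\hat h_n^{[p]}=(\hat h_n\vee\theta_1)\wedge\theta_2$.

The proof of Lemma \ref{lem:expand}(a), with $\ell=r$, shows that
\begin{equation}\label{KW}
E_n:=\hat H_n-H_0-n^{-1/2}V\quad\mbox{satisfies}\quad\|E_n\|=\tO(\delta^2).
\end{equation}
Difference quotients of $\hat H_n$ with step $\delta$ then give $\hat h_n\ge h_0-\tO(\delta)$ on $[\delta,a]$ and $\hat h_n\le h_0+\tO(\delta)$ on $[0,a-\delta]$. Let $g=(h_0\vee\theta_1)\wedge\theta_2$ on $[0,a]$, continued by constants. Together with (\ref{theta0}), these inequalities give $\|\hat h_n^{[p]}-g\|=\tO(\delta)$.

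Put $\ell=C\sqrt p+n^{-1/4}$, with $C$ large. By (\ref{theta}), $g'=h_0'1_{[t_1,t_2]}$ with $0\le t_1\le\ell$ and $a-\ell\le t_2\le a$. We have
\begin{equation}\label{e}
\tilde h_n'=K_b*g'+e,\qquad e=K_b'*(\hat h_n^{[p]}-g),\qquad\|e\|=\tO(\delta/b),\quad\|e'\|=\tO(\delta/b^2).
\end{equation}
On $[t_1,t_2]$ we have $K_b*g'\ge\frac12\min h_0'$. So $\tilde h_n\in{\cal H}(\Gamma,\ell)$ for a fixed $\Gamma$. Moreover $\tilde h_n\to h_0$ uniformly and $\tilde h_n'\to h_0'$ in $L_1$, with deterministic bounds on the errors. Finally, by (\ref{e}),
\begin{equation}\label{omega}
\omega(\tilde h_n)^2\le2\sup_{t\le r}\int_\R(\nabla_tg')^2+Cr^2\|e'\|^2=\tO\bigl(\delta^{2\beta}+\delta+(\delta/b)^4\bigr).
\end{equation}
This remains $o(\eta_n)$ after multiplication by any power of $L$.

\smallskip\noindent{\it Step 2: the bootstrap mean.} We show that
\begin{equation}\label{mean}
M_n(\tilde h_n)=\mu(h_0)+\lambda_1v_n+\lambda_2b+O_p(\ell)+o_p(\eta_n).
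\end{equation}
Since $\|g-h_0\|=O(\ell)$ and $K$ is symmetric, w.h.p.\ $\int_0^a|\tilde h_n-h_0|=O(\ell)+o(b)$. Lemma \ref{lem:expand}(b) and (\ref{omega}) then give
$$
M_n(\tilde h_n)-\mu(h_0)=\int_J\nu_{h_0}\bigl\{(\tilde h_n'/h_0')^{-1/3}-1\bigr\}\,dx+O(\ell)+o(\eta_n).
$$
Let $J'=[2\ell+b,a-2\ell-b]$. On $[2\ell,2\ell+b]$, (\ref{e}) gives $\tilde h_n'(x)/h_0'(x)=\IK((x-t_1)/b)+o(1)$ uniformly, and similarly at the right end. So $J\setminus J'$ contributes $\lambda_2b+O(\ell)+o(b)$ to the integral.

On $J$ we have $\hat h_n^{[p]}=\hat h_n$, because $\ell\ge n^{-1/4}$. Hence on $J'$
$$
\tilde h_n'-h_0'=e_1+e_2+e_3,
$$
where
$$
e_1=K_b*h_0'-h_0',\qquad e_2=K_b''*E_n,\qquad e_3(x)=n^{-1/2}\int K_b'(x-y)s_0(y)\,dB(y).
$$
By (\ref{e}), this sum tends to zero uniformly. Put $\psi=-\nu_{h_0}/(3h_0')$ and $\chi=2\nu_{h_0}/(9h_0'^2)$. By Taylor's formula, $J'$ contributes
$$
\int_{J'}\psi\,(e_1+e_2+e_3)+(1+o(1))\int_{J'}\chi\,(e_1+e_2+e_3)^2 .
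$$

The function $\psi$ is H\"older of order $\beta$. Symmetry of $K$ and (\ref{parts}) give $\int_{J'}\psi e_1=O(b^{2\beta})$. Since $\int K''=0$, the function $K_b''*(\psi1_{J'})$ is $O(b^{\beta-2})$, except within distance $b$ of the ends of $J'$, where it is $O(b^{-2})$. By (\ref{KW}),
$$
\int_{J'}\psi e_2=\tO\bigl(b^\beta(\delta/b)^2\bigr)=o\bigl(b^\beta v_n^{1/2}\bigr)=o(b^{2\beta}+v_n).
$$
The variable $\int_{J'}\psi e_3$ is centered, with variance $O(n^{-1}b^{-2})=O(n^{-2/5})$. So the linear term is $o_p(\eta_n)$.

For the quadratic term, $\|e_1+e_2\|^2=O(b^{2\beta})+\tO((\delta/b)^4)=o(\eta_n)$ on $J'$. The Gaussian process $e_3$ has variance $(1+o(1))v_ns_0^2\int(K')^2$, and its values at distance more than $2b$ are independent. So $\int_{J'}\chi e_3^2$ has mean $(1+o(1))\lambda_1v_n$ and variance $O(bv_n^2)$. The cross term is $o_p(\eta_n)$ by the Cauchy--Schwarz inequality. This proves (\ref{mean}).

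\smallskip\noindent{\it Step 3: conclusion.} Apply Lemma \ref{lem:expand} conditionally, with $h=\tilde h_n$. Put $y_n=n^{2/9}\ell$. Then $n^{1/6}\ell=n^{-1/18}y_n$ and $n^{1/12}\ell^{1/2}=n^{-1/36}y_n^{1/2}$. So, under the joint law of sample and resample,
\begin{equation}\label{star}
S_n^*:=n^{5/6}\{T_n^*-n^{-2/3}\mu(h_0)\}=n^{1/6}\xi_n^*+d_n+n^{5/6}R_n^*+o_p\bigl(1+d_n+y_n^{3/2}\bigr).
\end{equation}
Here $n^{5/6}R_n^*=O_p(y_n^{3/2})$, and the conditional law of $n^{1/6}\xi_n^*$ converges in probability to $N(0,\sigma^2(h_0))$.

In case (i), $y_n\to0$. Consider a subsequence along which $d_n\to d\in[0,\infty]$. If $d<\infty$, the conditional law of $S_n^*$ tends in probability to $N(d,\sigma^2(h_0))$. If $d=\infty$, then $S_n^*\to\infty$ in probability. Comparison with Lemma \ref{lem:limits}(i) gives the formula for $\pi_n(h_0)$. It also shows that consistency is equivalent to $d_n\to0$, which is the stated condition on $b_n$.

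In case (ii), pass to a subsequence along which $n^{4/9}p\ge c$. Then $y_n\ge c$, $\ell$ has the order of $\sqrt p$, and $b=o(\sqrt p)$. By (\ref{theta}) and the upper bound on $\hat h_n$, w.h.p.\ $\tilde h_n$ is constant on $[0,t]$, with $t=c'\sqrt p\le2\ell$. Hence
$$
R_n^*\ge cn^{-1/2}\int_0^tD_{[0,t]}[V^*]\,dx .
$$
The process $t^{-1/2}V^*(t\,\cdot)$ converges in law to $s_0(0)W$ on $[0,1]$, and $\int_0^1D_{[0,1]}[W]>0$ almost surely. So $n^{5/6}R_n^*/y_n^{3/2}$ is bounded away from zero in probability. By (\ref{star}), $S_n^*-n^{1/6}\xi_n^*$ is then positive and bounded away from zero in probability. It follows that $\liminf E\arctan S_n^*>0$. Consistency would force this expectation to tend to $0$.\eop

\begin{remark}\label{rem:centered}{\rm
Apart from (\ref{omega}), Step 1 uses only that $h_0$ and $h_0'$ are positive and continuous. By the Borel--Cantelli lemma, the sequence $\tilde h_n$ almost surely satisfies the assumptions of Lemma \ref{lem:expand}(c). If $n^{4/9}p_n\to0$, the remainders in part (a) of that lemma are $o(n^{-5/6})$ in conditional mean. So, almost surely, the conditional law of $n^{5/6}(T_n^*-E^*T_n^*)$ tends to $N(0,\sigma^2(h_0))$, where $E^*$ is conditional expectation. This recovers the centered limit theorem of GJ, for a wider range of bandwidths and penalties.}
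\end{remark}

\pf{Proof of Theorem \ref{th:const}.} Now $\Psi(z)=\int_0^aw_0D[z]\,dx$. By passing to subsequences we may assume that $n^{1/2}p_n\to\rho\in[0,\infty]$. It suffices to prove consistency if $\rho=\infty$, and $\liminf\pi_n(h_0)>\alpha$ if $\rho<\infty$.

Only the law of each sample matters, so we may use the same $V$ in Lemma \ref{lem:embed} for all $n$. By the Borel--Cantelli lemma, almost surely $n^{1/2}(\H_n-H_0)\to V$ uniformly and $n^{1/2}T_n\to\Psi(V)$. The values of $\hat h_n^{[p]}$ lie between $\theta_1\wedge(\H_n(a)/a)$ and $\theta_2\vee(\H_n(a)/a)$. So (\ref{theta0}) shows that $\tilde h_n\to h_0$ uniformly, almost surely. Since $H_0$ is linear on $[0,a]$, the function $A_n=n^{1/2}(\tilde H_n-H_0)$ is convex there. A conditional application of Lemma \ref{lem:embed} gives
\begin{equation}\label{bootflat}
n^{1/2}T_n^*=\Psi(A_n+V')+o_p(1),
\end{equation}
where $V'$ is an independent copy of $V$. If $\rho=\infty$, then eventually $p_n>2\|\H_n-H_0\|$. In that case $\hat H_n^{[p]}$ and $A_n$ are linear, and $\Psi(A_n+V')=\Psi(V')$. This law is continuous, and consistency follows.

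Let $\rho<\infty$. For $z\in C_0$, let $C_\rho z$ be the GCM of $z+\rho1_{(0,a)}$. It belongs to $C_0$ and depends continuously on $z$. Almost surely $n^{1/2}(\hat H_n^{[p]}-H_0)\to C_\rho V$ uniformly. On $I_n=[b_n,a-b_n]$, the function $\tilde H_n$ differs from $K_{b_n}*\hat H_n^{[p]}$ by a constant. So, up to an additive constant, $A_n-C_\rho V\to0$ uniformly on $I_n$.

The ends of the interval do not matter. Indeed, shortening a chord of a convex function $A$ lowers it. So for $z\in C_0$ and $x\in I_n$,
$$
0\le D[A+z](x)-D_{I_n}[A+z](x)\le\sup_{u\le x\le v}\bigl|z_{u,v}(x)-z_{u\vee b_n,\,v\wedge(a-b_n)}(x)\bigr| .
$$
The right side does not depend on $A$ and tends to zero for each $x\in(0,a)$. Also $D[A+z]\le2\|z\|$. Taking $A=A_n$ and $A=C_\rho V$, we find from (\ref{bootflat}) that, almost surely, the conditional law of $n^{1/2}T_n^*$ converges to that of $\Psi(C_\rho V+V')$ given $V$.

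Define
$$
O=\bigl\{z\in C_0:\ P\{\Psi(C_\rho z+V')<\Psi(z)\}>1-\alpha\bigr\}.
$$
This set is open, by Fatou's lemma. If $V\in O$, there is a $t<\Psi(V)$ such that eventually $n^{1/2}c_n\le t<n^{1/2}T_n$. Hence $\liminf\pi_n(h_0)\ge P(V\in O)$.

Choose $u>0$ with $P\{\Psi(V)>u\}=\alpha$. Recall that nonempty open subsets of $C_0$ have positive probability. If $\Psi(z)>u$, the open set $\{u<\Psi<\Psi(z)\}$ is nonempty, by homogeneity. Since $\Psi(C_\rho z+V')\le\Psi(V')$, it follows that $O\supset\{\Psi>u\}$. It remains to show that the open set $O\cap\{\Psi<u\}$ is nonempty.

Let $z_0(x)=-k\min(x,a-x)+z_1(x)$, where $ka/2>\rho$. Here $z_1\ge0$ is continuous, has support in $(0,a/2)$ and satisfies $\int w_0z_1=u$. Then $\Psi(z_0)=u$. The function $A=C_\rho z_0$ vanishes at $0$ and $a$ and is negative at $a/2$, so it is not affine.

Take $z\in C_0$ with $z(a)=0$, $z>0$ on $(0,a)$ and $\Psi(z)=\int w_0z=u$. We have $D[A+z]\le z$. Equality everywhere would make $A$ the GCM of $A+z$, without interior contact points, so that $A$ would be affine. Thus $\Psi(A+z)<u$. Multiplying $z$ by a factor slightly above one shows that the open set $\{z':\Psi(A+z')<u<\Psi(z')\}$ is nonempty. Hence
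$$
P\{\Psi(A+V')<u\}>P\{\Psi(V')<u\}=1-\alpha ,
$$
which means that $z_0\in O$. For $t$ slightly below one, $tz_0\in O\cap\{\Psi<u\}$.\eop

\pf{Proof of Theorem \ref{th:sub}.} The variance of a $U$-statistic of order $m$ is at most $m/n$ times that of its kernel ({\sc Hoeffding}, 1948). Apply this to the indicators of $\{T_I\le t\}$. It shows that the conditional law of $T_I$, normalized as in Lemma \ref{lem:limits} with $m$ in place of $n$, converges in probability to the limit law of that lemma.

Let $h\in\cF$. The limit law of $m^{1/2}T_I$ lives on $(0,\infty)$, so $\bar T\ge cm^{-1/2}$ with probability tending to one. The first line of (\ref{dagger}) then applies, and $n^{1/2}T_n^\dagger=m^{1/2}T_I$. Consistency follows because the limit law is continuous.

Let $h\in\cI_\beta$ with $\beta>1/4$. By (\ref{L2}), Lemma \ref{lem:expand}(c) and Hoeffding's bound,
$$
E\,m^{2/3}\bar T=\mu(h)+O(m^{-1/6-\epsilon}),\qquad{\rm var}(m^{2/3}\bar T)\le C\,\frac mn\,m^{-1/3}=Cn^{-1/3}\Bigl(\frac mn\Bigr)^{2/3}.
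$$
So $m^{2/3}\bar T=\mu(h)+o_p(n^{-1/6})$. With probability tending to one the second line of (\ref{dagger}) applies, and then
$$
n^{5/6}\{T_n^\dagger-n^{-2/3}\mu(h)\}=m^{5/6}\{T_I-m^{-2/3}\mu(h)\}+(n^{1/6}-m^{1/6})\{m^{2/3}\bar T-\mu(h)\}.
$$
The last term is $o_p(1)$, and consistency follows from Lemma \ref{lem:limits}(i).\eop

\pf{Proof of Theorem \ref{th:lower}.} In both parts we superpose perturbations along a sparse sequence of sample sizes, in the spirit of {\sc Ritov and Bickel} (1990). We obtain $h_{k+1}$ by perturbing $h_k$ at a sample size $n_k\ge8n_{k-1}$, with $n_0=1$. We take $n_k$ so large that $n_{k-1}\int|f_{k+1}-f_k|\le2^{-k}$. If $h$ is the limit, the laws of a sample of size $n_k$ under $h$ and under $h_{k+1}$ then differ by at most $2^{-k}$ in total variation.

(i) Let $h_1(x)=1+x$ and choose $\Gamma$ with $4/\Gamma\le h_1,h_1'\le\Gamma/4$ on $[0,a]$. Let $\bar\sigma$ be the supremum of $\sigma$ over ${\cal H}(\Gamma,0)$. Fix $\Lambda$ with $c_1\Lambda^2>\bar\sigma|z_\alpha|$ and $2C_1\Lambda^{-4}\le\eta$.

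Suppose that $h_k$ satisfies the conditions of Lemma \ref{lem:perturb}. By consistency, $n^{5/6}\{c_n-n^{-2/3}\mu(h_k)\}\to\sigma(h_k)z_\alpha$ in probability under $h_k$. By contiguity the same holds under $\bar P_n$, and therefore $\limsup\bar P_n(T_n\le c_n)\le C_1\Lambda^{-4}$. So for every large $n$ some member $h_\tau$ of the family has $\pi_n(h_\tau)\ge1-2C_1\Lambda^{-4}$. Let $h_{k+1}$ be such a member for $n=n_k$, where $n_k$ is also so large that the first bound in (\ref{small}) is at most $2^{-k}/\Gamma$.

All $h_k$ then satisfy the conditions of Lemma \ref{lem:perturb}. They converge in $C^1[0,a]$ to a hazard $h$ with $h,h'\ge2/\Gamma$ and $\limsup\pi_n(h)\ge1-\eta$. The numbers $\delta_k=n_k^{-1/3}$ satisfy $\delta_k\le\delta_{k-1}/2$, so (\ref{small}) gives
$$
|h'(x+t)-h'(x)|\le C_1\Lambda\sum_k\min\bigl(2\delta_k^{1/4},\,t\delta_k^{-3/4}\bigr)\le C\Lambda t^{1/4}.
$$
Thus $h\in\cI_{1/4}$. For the second assertion use $k\Lambda$ in place of $\Lambda$ at stage $k$. Then $\pi_{n_k}(h)\to1$. Since $k\delta_k^{1/4-\beta}$ is bounded for each $\beta<1/4$, the same estimate shows that $h\in\cI_\beta$.

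(ii) Start from $h_1\equiv1$ and $t_1=a$. Suppose that $h_k\ge1$ is smooth, constant on $[0,t_k]$, and has a positive derivative on $(t_k,a]$. By consistency and Lemma \ref{lem:limits}(ii), there is a $u_k>0$ with $P_{h_k}(n^{1/2}c_n>u_k)\to1$. With $w$ and $V$ referring to $h_k$, choose $0<t_{k+1}<t_k/2$ so small that
$$
P\Bigl\{\int_0^{t_{k+1}}w\,D_{[0,t_{k+1}]}[V]\,dx\ge u_k\Bigr\}<\frac1k .
$$
Let $\chi\ge0$ be smooth with compact support, zero on $[0,t_{k+1}]$, and such that $\chi'>0$ on $(t_{k+1},a]$.

Consider the hazard $h_k+n^{-1/2}\Lambda\chi$. Its density is $f_k\{1+O(n^{-1/2})\}$, uniformly. So the likelihood ratio of the sample has a bounded second moment, and $n^{1/2}c_n>u_k$ still has probability tending to one. By Lemma \ref{lem:embed} and (\ref{Psi}), under this hazard
$$
n^{1/2}T_n\stackrel{\cal D}\longrightarrow\int_0^{t_k}w\,D_{[0,t_k]}\Bigl[\Lambda\int_0^{\textstyle\cdot}\chi+V\Bigr]dx .
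$$
As $\Lambda\to\infty$, the right side decreases to $\int_0^{t_{k+1}}wD_{[0,t_{k+1}]}[V]$, by the argument for (\ref{Psi}). So we can choose $\Lambda$, and then $n=n_k$, such that $h_{k+1}=h_k+n^{-1/2}\Lambda\chi$ satisfies
$$
P_{h_{k+1}}\bigl(T_n\le n^{-1/2}u_k<c_n\bigr)\ge1-2/k .
$$
We also take $n_k$ so large that $h_{k+1}-h_k$ and its first $k$ derivatives are bounded by $2^{-k}$.

The limit $h$ is infinitely differentiable, with $h'>0$ on $(0,a]$. Under $h$, the event in the last display has probability tending to one along $n_k$. Hence $\pi_{n_k}(h)\to0$. Moreover, along this sequence $P_h(T_n\le n^{-1/2}u_k)\to1$, whereas $G_n(n^{-1/2}u_k)<1-\alpha$ with probability tending to one. So the calibration is inconsistent at $h$.\eop

\end{document}
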